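# The Sparsity Price of Stable Recovery Under Matrix Uncertainties

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the sensing matrix is uncertain, a sparse estimate should not jump in response to a small matrix error. Exact $\ell_0$ minimization jumps, while the elastic net is stable but can be fully dense. We determine how much sparsity stability costs for an arbitrary nominal matrix with $N$ columns. The benchmark is the best $K$-sparse fit under the expected fitting error at uncertainty level $\tau$. For fixed $\tau$, a continuous decoder needs $\Theta(K\log(eN/K))$ nonzero entries in the worst case. As $\tau$ decreases, the requirement grows to $K\min\{K,\tau^{-2}\}$, up to factors logarithmic in $N$ and subpolynomial in $K$. The lower bounds hold regardless of computing power. An elastic net with randomly perturbed $\ell_1$ weights attains sparsity $O(K\tau^{-2}\log^3N)$ and Lipschitz constant $3/\tau$ for all measurements simultaneously.

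## I. Introduction

A compressed sensing decoder works with a nominal matrix, which differs from the true one through sampling and dictionary errors. Liu [1] averaged the fitting error over these errors and obtained the robust $\ell_0$ (RL0) model, together with its convex relaxation CR-L1. A two-dimensional example in [1] shows that $\ell_0$ and $\ell_1$ solutions can jump under a matrix error, and that a quadratic term restores stability at some loss of sparsity. How large must that loss be in general?

Earlier work gives partial answers. Herman and Strohmer [2] and Rosenbaum and Tsybakov [3] bounded the effect of matrix errors under restricted isometry or restricted eigenvalue conditions. The sufficient condition in [1] concerns Gaussian matrices. Such assumptions exclude finely gridded dictionaries. The elastic net [4] is stable for every matrix, but it selects correlated columns together, and the standard bound on the Lasso support grows with the largest Gram eigenvalue [5]. Xu, Caramanis and Mannor [6] showed that discarding redundant features is incompatible with uniform stability. Kainen, Kůrková and Vogt [7] showed that best approximation by a fixed number of neurons is discontinuous. Neither result says how many extra terms restore stability. Manifold widths [8], [9] do quantify continuous approximation, but their approximants need not be sparse in a given dictionary. Finally, [10] and [11] study the extra sparsity needed for polynomial running time, which is a different requirement.

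In this paper we prove upper and lower bounds for arbitrary matrices. Let $s_\alpha(K,N,\tau)$ be the worst-case sparsity that a continuous decoder needs in order to solve RL0 within a large constant factor $\alpha$. We show that

$$
K\log\frac{eN}{K}\ \lesssim\ s_\alpha(K,N,\tau)\ \lesssim\ \min\Big\{K\log\frac{eN}{K}+\frac{K}{\tau^2},\ K^2\log\frac{eN}{K}\Big\},
$$

where the lower bound requires $K\ge\lceil4\alpha\rceil$. We also show that

$$
s_\alpha(K,N,\tau)\ \ge\ K^{1-o(1)}\min\{K,\tau^{-2}\}
$$

already for some $N$ with $\log N=K^{o(1)}$. Thus continuity alone can essentially square the sparsity, and up to a logarithm it never costs more. A reweighted CR-L1 program attains the rate $K/\tau^2$ up to logarithms, with a Lipschitz constant of optimal order.

Section II gives the signal model and Section III defines the decoding problem. Section IV constructs the decoders, Section V proves the necessary conditions, and Section VI concludes.

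## II. Sparse Signal Model With Uncertainties

Following [1], the measurement vector is

$$
y=(\bar A+E)\theta+n,\qquad \bar A=\bar\Phi\bar\Psi\in\mathbb R^{M\times N},\qquad E=\bar\Phi E_2+E_1\bar\Psi+E_1E_2 .
$$

Here $E_1$ and $E_2$ are the errors of the sampling matrix $\bar\Phi$ and the dictionary $\bar\Psi$. Assume that $E$ and $n$ are centered and independent, and put $P=\mathbb E[E^TE]$. For given data $y$, the expected fitting error of a candidate $\theta$ is, up to an additive constant,

$$
f_y(\theta)=\|y-\bar A\theta\|^2+\theta^TP\theta .
$$

Unmarked norms are Euclidean, and $C$ denotes absolute constants. A tuning weight on the second term can be absorbed into $P$.

We say that $(\bar A,P)$ has *level* $\tau\in(0,1]$ if $P\succeq\tau^2I$ and $\|\bar a_j\|^2+P_{jj}\le2$ for every column $\bar a_j$. The basic case has columns of norm at most one and $P=\tau^2I$. All our lower bounds use this case.

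Write

$$
B=\begin{bmatrix}\bar A\\ P^{1/2}\end{bmatrix},\qquad z=\begin{bmatrix}y\\0\end{bmatrix},
$$

and let $b_j$ be the columns of $B$. For all $y$ and $\theta$,

$$
f_y(\theta)=\|z-B\theta\|^2,\qquad \|b_j\|^2\le2,\qquad \tau\|\theta\|\le\|z-B\theta\|. \tag{1}
$$

## III. Optimization Model for Stable Sparse Recovery

### A. Classical methods

For $1\le K\le N$, we use the cardinality-constrained form of RL0:

$$
\sigma_K(y)^2=\min_{\|\theta\|_0\le K}f_y(\theta).
$$

The function $\sigma_K$ is the distance from $z$ to a finite union of subspaces. It is continuous, positively homogeneous, and positive for $y\neq0$.

The minimizer is not continuous. For $\bar A=I_2$, $P=\tau^2I$ and $K=1$, it jumps between the axes near $y=(1,1)$.

CR-L1 minimizes $f_y(\theta)+\lambda\|\theta\|_1$ and has the opposite defect. If all columns are equal and $P=\tau^2I$, strict convexity forces all coefficients to be equal. Every nonzero solution then has $N$ nonzero entries.

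### B. Stable sparse decoding

An *$(s,\alpha)$-decoder* is a map $\Delta:\mathbb R^M\to\mathbb R^N$ such that

$$
\|\Delta(y)\|_0\le s\quad\text{and}\quad f_y(\Delta(y))\le\alpha\,\sigma_K(y)^2\qquad\text{for all }y .
$$

Let $s_\alpha(K,N,\tau)$ be the least $s$ for which every pair of level $\tau$, with $N$ columns and any number of rows, has a **continuous** $(s,\alpha)$-decoder. Without continuity, $s=K$ and $\alpha=1$ are always possible.

The matrix error reaches the decoder through $y$, so continuity is a minimal robustness requirement. For an arbitrary matrix, $\theta$ itself need not be identifiable. However, if $y$ is generated by a $K$-sparse $\theta$, every $(s,\alpha)$-decoder satisfies

$$
\|B(\Delta(y)-\theta)\|\le(1+\sqrt\alpha)f_y(\theta)^{1/2},\qquad \mathbb Ef_y(\theta)=2\theta^TP\theta+\mathbb E\|n\|^2 .
$$

## IV. Solutions

### A. Convex relaxation

We break ties between similar columns by perturbing the $\ell_1$ weights once, before any data are seen. Random Lasso weights were used for variable selection in [12]. The exponential distribution is borrowed from the graph decompositions of [13], and Step 2 is a square-root Lasso [14].

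> **Algorithm 1: randomly weighted CR-L1**
>
> **Input:** $\bar A,P,\tau,K$, an accuracy $\varepsilon\in(0,1]$, and $y$.
>
> 1. Draw independent standard exponential variables $\xi_j$, once for all $y$. Put $\beta=2\log(2N)$, $w_j=2-\xi_j/\beta$, $\|\theta\|_w=\sum_jw_j|\theta_j|$ and $\lambda_0=\varepsilon\tau/(8\sqrt K)$.
> 2. Compute $\omega(y)=\min_\theta\{f_y(\theta)^{1/2}+\lambda_0\|\theta\|_w\}$.
>
> **Output:** $\Delta(y)=\arg\min_\theta\{f_y(\theta)+2\lambda_0\omega(y)\|\theta\|_w\}$.

**Theorem 1 (sufficient condition, convex decoder).** *Let $(\bar A,P)$ have level $\tau$. With probability at least $1-1/(2N)$ over the weights, Algorithm 1 is an $(s,1+\varepsilon)$-decoder with*

$$
s\le\frac{CK\log^3(2N)}{\varepsilon^2\tau^2},\qquad\text{and}\qquad\|\Delta(y)-\Delta(y')\|\le\frac3\tau\|y-y'\|\quad\text{for all }y,y'.
$$

*Proof.* Put $R=\sqrt2/\lambda_0$ and $h=1/\beta$. All weights lie in $[1,2]$ except with probability $1/(4N)$. We first show that, except with a further probability $1/(4N)$, the following holds for $s=\lceil CR^2\log^3(2N)\rceil$:

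$(*)$ If $\|u\|\le R$ and $|\langle b_j,u\rangle|\le w_j$ for all $j$, then fewer than $s$ of these inequalities are equalities.

We use the perceptron covering argument (see [15]). Given $u$, start from $v=0$. While some $|\langle b_j,u-v\rangle|$ exceeds $h$, add $\pm(h/2)b_j$ to $v$ with the matching sign. Each step lowers $\|u-v\|^2$ by at least $h^2/2$. The final $v$ therefore lies in a set of at most $(2N+1)^{2R^2\beta^2}$ vectors that does not depend on the weights.

Fix such a $v$, and let $J=\{j:w_j\le|\langle b_j,v\rangle|+h\}$. If a vector $u$ leading to $v$ violates $(*)$, then $|J|\ge s$ and no $j$ satisfies $w_j<|\langle b_j,v\rangle|-h$. Conditionally on $J$, memorylessness shows that each $j\in J$ satisfies this last inequality independently, with probability at least $e^{-2}$. The event thus has probability at most $(1-e^{-2})^s$. A union bound over $v$ proves $(*)$.

*Sparsity.* We have $\Delta(0)=0$. Let $y\ne0$, and put $\omega=\omega(y)>0$, $\lambda=\lambda_0\omega$ and $r=z-B\Delta(y)$. Let $\rho\le\omega$ be the residual norm of a minimizer in Step 2. Using that minimizer as a competitor gives

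$$
\|r\|^2\le\rho^2+2\omega(\omega-\rho)\le2\omega^2 .
$$

By optimality, $B^Tr/\lambda$ is a subgradient of $\|\cdot\|_w$ at $\Delta(y)$. Hence $u=r/\lambda$ satisfies the hypotheses of $(*)$, with equality on the support of $\Delta(y)$.

*Accuracy.* An RL0 minimizer $\theta^*$ has $\lambda_0\|\theta^*\|_w\le(\varepsilon/4)\sigma_K(y)$ by (1). Hence $\omega\le(1+\varepsilon/4)\sigma_K(y)$, and

$$
f_y(\Delta(y))\le\sigma_K(y)^2+2\lambda\|\theta^*\|_w\le(1+\varepsilon)\sigma_K(y)^2 .
$$

*Stability.* Let $y,y'\neq0$ and $g=B(\Delta(y)-\Delta(y'))$. Monotonicity of subgradients gives $\langle r-(\lambda/\lambda')r',g\rangle\ge0$. Substituting $r=r'+z-z'-g$ yields

$$
\|g\|\le\|y-y'\|+|\omega-\omega'|\,\|r'\|/\omega'\le(1+\sqrt2)\|y-y'\|,
$$

because $\omega(\cdot)$ is 1-Lipschitz. If $y'=0$, then $\|r\|\le\|z\|$ gives $\|g\|\le2\|y\|$. Finally, $\tau\|\Delta(y)-\Delta(y')\|\le\|g\|$. ∎

The order $1/\tau$ is necessary for small $\tau$, even without sparsity. Take the scalar pair $\bar A=2\sqrt\alpha\,\tau$, $P=\tau^2$. Any decoder of accuracy $\alpha$ has $\Delta(0)=0$ and $\bar A\Delta(1)\ge1/2$.

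### B. Pre-processing and continuous rounding

The second decoder gives up efficiency to obtain the best sparsity. It rests on a version of Maurey's lemma [16] for continuous families. The proof pushes the family onto a low-dimensional skeleton of a grid, in the manner of Federer and Fleming [17], while controlling the fitting error.

**Lemma 1.** *Let $X\subset\mathbb R^d$ be compact, let $p:X\to\mathbb R^N$ be continuous with $\|p(x)\|_1\le1$, and let $\lambda>0$. There is a continuous $\theta:X\to\mathbb R^N$ with*

$$
\|\theta(x)\|_0\le2d+1+4/\lambda,\qquad\|B(\theta(x)-p(x))\|^2\le8\lambda .
$$

*Proof.* For $t\in[i\lambda,(i+1)\lambda]$ with $i\in\mathbb Z$, put $\rho(t)=(t-i\lambda)((i+1)\lambda-t)$. Then $0\le\rho(t)\le\lambda|t|$. Define

$$
G_x(\theta)=\tfrac12\|B(\theta-p(x))\|^2+2\sum_j\rho(\theta_j)+\lambda\|\theta\|_1 ,
$$

so that $G_x(p(x))\le3\lambda$. Let $Z_k$ be the set of vectors with at most $k$ coordinates outside $\lambda\mathbb Z$.

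We claim that for $k\ge2d+2$, a continuous map $\theta:X\to Z_k$ can be replaced by a continuous map into $Z_{k-1}$, with a uniformly arbitrarily small increase of $G_x$. Starting from $p$, this gives a map into $Z_{2d+1}$ with $G_x\le4\lambda$. Its $\ell_1$ norm is at most 4, so at most $4/\lambda$ of its coordinates are nonzero multiples of $\lambda$. The lemma follows.

To prove the claim, treat separately each of the finitely many open $k$-dimensional grid cells $c$ that meet $\theta(X)$. Let $S$ be its set of free coordinates. The trace of $B_S^TB_S$ is at most $2k$, so the eigenvectors with eigenvalue at most 4 span a space $L$ of dimension at least $k/2>d$. On $c$, the Hessian of $G_x$ is $B_S^TB_S-4I$. Thus $G_x$ is concave along $L$.

Let $\phi(\theta)=\sum_{j\in S}\log\rho(\theta_j)$. On $c$ this is a strictly concave sum of $2k$ logarithms of positive affine functions, and it tends to $-\infty$ at the boundary. For small $\eta>0$ and large $\Lambda$, put

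$$
\tilde G_x=G_x+\eta\phi,\qquad X_c=\{x:\theta(x)\in c,\ \tilde G_x(\theta(x))\ge-\Lambda\}.
$$

The set $X_c$ is compact. On it, let $g(x)$ be the projection of $\nabla\tilde G_x(\theta(x))$ onto $L$.

There is a continuous, nowhere zero $g':X_c\to L$ within $\eta$ of $g$. Indeed, approximate $g$ by a polynomial map. Its image has measure zero because $\dim L>d$, so we can subtract a small vector outside that image. The unit vector $u=-g'/\|g'\|$ then satisfies $\langle g,u\rangle\le\eta$.

For $t\ge0$, the function $t\mapsto\tilde G_x(\theta(x)+tu(x))-\eta t$ strictly decreases, and it tends to $-\infty$ as the ray leaves $c$. Move $\theta(x)$ to the point $\theta'$ where this function equals $-\Lambda$. The step length $t\le\lambda\sqrt k$ is continuous in $x$. It vanishes on the boundary of $X_c$ in $X$, since $c$ is open in $Z_k$. The new map is therefore continuous. Concavity gives

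$$
G_x(\theta')-G_x(\theta)\le t\langle g,u\rangle-\eta\langle\nabla\phi(\theta),\theta'-\theta\rangle\le\eta(\lambda\sqrt k+2k).
$$

Here each affine function $l$ in $\phi$ contributes $\eta(1-l(\theta')/l(\theta))\le\eta$.

Since $G_x\ge0$, every image point in $c$ now has $\phi\le-\Lambda/\eta+\lambda\sqrt k$. For large $\Lambda$, one of its free coordinates is within any prescribed $\delta$ of $\lambda\mathbb Z$. After treating all cells, apply to every coordinate a continuous function that collapses these $\delta$-neighborhoods onto the grid and moves no number by more than $\delta$. The result lies in $Z_{k-1}$. Taking $\eta$ and $\delta$ small proves the claim. ∎

**Theorem 2 (sufficient condition, continuous decoder).** *Let $d=\lceil CK\log(eN/K)\rceil$. For all $\alpha\ge1500$ and $\tau\in(0,1]$,*

$$
s_\alpha(K,N,\tau)\le\min\{K(d+1),\ 2d+1+4K/\tau^2\}.
$$

*Proof.* It suffices to define the decoder for $\|y\|=1$ and extend it by positive homogeneity. Let $\sigma_0>0$ be the minimum of $\sigma_K$ on the unit sphere.

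We pre-process the data by a random projection and a Lipschitz extension, an idea taken from [9]. Let $\Sigma=\{B\theta:\|\theta\|_0\le K\}$. The set $\Sigma-\Sigma$ is a union of at most $\binom NK^2$ subspaces of dimension at most $2K$. By the Gaussian subspace embedding bound [18] and a union bound, some matrix $\Pi$ with $d$ rows satisfies

$$
\tfrac12\|v\|\le\|\Pi v\|\le\|v\|\qquad(v\in\Sigma-\Sigma).
$$

Kirszbraun's theorem extends $\Pi|_\Sigma$ to a 1-Lipschitz map $\Gamma:\mathbb R^{M+N}\to\mathbb R^d$.

Triangulate $\mathbb R^d$ by simplices of diameter at most $\sigma_0$. At each vertex $x$, let $p(x)$ be a $K$-sparse minimizer of $\|x-\Pi B\theta\|$. Extend $p$ affinely over each simplex.

Fix $y$, put $\sigma=\sigma_K(y)$, and let $\theta^*$ be an RL0 minimizer. Every vertex $x$ of a simplex containing $\Gamma(z)$ satisfies $\|x-\Pi B\theta^*\|\le2\sigma$. Hence $\|B(p(x)-\theta^*)\|\le8\sigma$, and (1) gives

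$$
\|z-Bp(x)\|\le9\sigma,\qquad\|p(x)\|_1\le9\sqrt K\sigma/\tau .
$$

By convexity both bounds hold at $x=\Gamma(z)$. Thus $y\mapsto p(\Gamma(z))$ is a continuous $(K(d+1),81)$-decoder.

For the other bound, apply Lemma 1 on $X=\{\Gamma(z):\|y\|=1\}$ to $p/(\|p\|_1+\sigma_0)$, with $\lambda=\tau^2/K$. Multiply the result by $\|p\|_1+\sigma_0\le10\sqrt K\sigma/\tau$. The residual norm is at most $(9+10\sqrt8)\sigma\le38\sigma$, and $38^2\le1500$. ∎

## V. Necessary Conditions

Zero columns can be appended to a matrix without making decoding easier. It therefore suffices to give examples with at most $N$ columns.

### A. Fixed uncertainty

**Theorem 3 (necessary condition).** *For $\alpha\ge1$, $K\ge\lceil4\alpha\rceil$ and $\tau\in(0,1]$, we have $s_\alpha(K,N,\tau)\ge c_\alpha K\log(eN/K)$, where $c_\alpha>0$ depends only on $\alpha$.*

*Proof.* Put $R=\lceil4\alpha\rceil$ and $\delta=1/(2\sqrt\alpha)$. Let $h$ be the largest integer with $(3/\delta)^h\le N/K$, and take a $\delta$-net of the unit sphere of $\mathbb R^h$ with at most $N/K$ points. If $h=0$, use $h=1$ and the single vector $1$ instead. Form a block in which each of these vectors is repeated $R$ times. Let $\bar A$ be block diagonal with $\lfloor K/R\rfloor$ such blocks, so that $M=h\lfloor K/R\rfloor$.

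In each block, approximate $y$ by a multiple of one net vector, and split the coefficient equally among its copies. This gives

$$
\sigma_K(y)^2\le(\delta^2+1/R)\|y\|^2\le\|y\|^2/(2\alpha).
$$

A continuous decoder therefore has $\|y-\bar A\Delta(y)\|<1$ on the unit sphere. The map $y\mapsto\bar A\Delta(y)/\|\bar A\Delta(y)\|$ is then homotopic to the identity, and hence surjective. So the finitely many spans of $s$ columns cover $\mathbb R^M$, which forces $s\ge M$. ∎

Together with Theorem 2, this gives the exact order $K\log(eN/K)$ for fixed $\tau$.

### B. Small uncertainty

**Theorem 4 (necessary condition).** *There is an absolute constant $C_0$ with the following property. Put $\Xi=\exp(C_0\sqrt{\log K}\,\log\log K)$. For $\alpha\ge1$, $K\ge K_0(\alpha)$, $\tau\in(0,1]$ and $\log N\ge\Xi$,*

$$
s_\alpha(K,N,\tau)\ \ge\ K\min\{K,\tau^{-2}\}/\Xi .
$$

We build a matrix for which every sparse, low-error vector is close to a combination of a few codewords. Each codeword costs about $K$ entries, and continuity forces the decoder to combine many of them. The proof follows three lemmas.

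**The code.** Let $m$ be large, and put

$$
q=2^m,\qquad t=4m^2,\qquad k=\lfloor q/m^6\rfloor,\qquad\eta=32/m .
$$

Let $U$ be the space of polynomials of degree less than $k$ over $\mathbb F_q$, let $W=\mathbb F_q^t$, and let $\chi$ be irreducible of degree $k$. For $x\in\mathbb F_q$, define

$$
\pi_x:U\to W,\qquad\pi_x(u)=\big((u^{2^i}\bmod\chi)(x)\big)_{0\le i<t}.
$$

These maps are $\mathbb F_2$-linear. Guruswami, Umans and Vadhan [19, Theorem 3.3 with $h=2$] proved that

$$
\mathbb E_x|\pi_x(T)|\ge(1-\eta_0)|T|\quad\text{for all }T\subset U\text{ with }|T|\le2^t,\qquad\eta_0=kt/q. \tag{2}
$$

A *face* $F$ of the grid $\mathbb F_q^m$ is obtained by fixing some coordinates. Its *label space* $L_F$ is the tensor product over $\mathbb F_2$ of one copy of $U$ for each free axis and one copy of $W$ for each fixed axis. For $F'\subset F$, the restriction $u|_{F'}$ applies $\pi_x$ on each axis newly fixed to a value $x$. Labels of the whole grid are called *codewords*.

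A *measure* on $F$ is a real function on $L_F$, possibly signed. Its restriction to $F'$ is its push-forward, which does not increase the $\ell_1$ norm.

**Lemma 2 (few collisions).** *Let $F'$ be obtained from $F$ by fixing a given set of free axes uniformly at random. If $T\subset L_F$ and $|T|\le2^t$, then*

$$
\mathbb E\,\big|T|_{F'}\big|\ge(1-\eta)|T| . \tag{3}
$$

*If $|\operatorname{supp}\mu|\le2^t$, one can delete a part $\mu'$ of $\mu$, depending on $F'$, so that restriction is injective on the remaining support and $\mathbb E\|\mu'\|_1\le\eta\|\mu\|_1$. In particular,*

$$
\mathbb E\,\|\mu|_{F'}\|_1\ge(1-2\eta)\|\mu\|_1\ge\tfrac12\|\mu\|_1 . \tag{4}
$$

*Proof.* For one axis, $L_F\cong U^c$ for some $c$, and restriction applies $\pi_x$ to each component. We show by induction on $c$ that the expected loss of cardinality is at most $2\eta_0|T|\log_2|T|$. The case $c=0$ is trivial.

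Split $T$ by first component into classes of sizes $n_1\ge n_2\ge\cdots$. Discard a class if its first component collides with that of an earlier class. By (2), the expected number discarded among the first $j$ classes is at most $\eta_0j$, and it is zero for $j=1$. It is thus at most $2\eta_0(j-1)$. Summation by parts bounds the expected discarded size by $2\eta_0\sum_{j\ge2}n_j$.

The remaining classes have disjoint images. By induction, the total expected loss is at most

$$
2\eta_0\Big(\sum_{j\ge2}n_j+\sum_jn_j\log_2n_j\Big)\le2\eta_0|T|\log_2|T|,
$$

since $n_j\le|T|/2$ for $j\ge2$. Fixing the axes one at a time gives (3), because $2m\eta_0t\le\eta$.

For measures we argue as in [20]. Order the support by decreasing magnitude, and let $\mu'$ consist of the labels that collide with an earlier one. Apply (3) to initial segments and sum by parts. ∎

Taking $|T|=2$ shows that two distinct labels agree on at most a fraction $2\eta$ of the subfaces. We call this the *distance property*.

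The next lemma adapts the plane test [21] and the tensor code test [22] to sparse signed measures. Agreement of lists was studied in [23].

**Lemma 3 (gluing).** *Select three free axes of a face $F$. Call the $3q$ subfaces obtained by fixing one of them slices. Suppose each slice $S$ carries a measure $\nu_S$ with $|\operatorname{supp}\nu_S|\le2^t/3$. Put*

$$
\sigma=\mathbb E_S|\operatorname{supp}\nu_S|,\qquad\epsilon=\mathbb E_{S,S'}\big\|\nu_S|_{S\cap S'}-\nu_{S'}|_{S\cap S'}\big\|_1,
$$

*where $S,S'$ are random slices of different directions. Then some measure $\mu$ on $F$ has $|\operatorname{supp}\mu|\le2\sigma$ and $\mathbb E_S\|\nu_S-\mu|_S\|_1\le C\epsilon$.*

*Proof. Step 1: choice of $\mu$.* Start from $\mathcal U=\emptyset$. As long as possible, add a new $u\in L_F$ such that $u|_S\in\operatorname{supp}\nu_S\cup\mathcal U|_S$ for at least $2/3$ of the slices. Each addition raises the mean size of these unions by at most $1/3$. By (3), $(1-\eta)|\mathcal U|\le\sigma+|\mathcal U|/3$ throughout, so $|\mathcal U|\le2\sigma$.

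Choose $\mu$ supported on $\mathcal U$ to minimize $w=\mathbb E_S\|\rho_S\|_1$, where $\rho_S=\nu_S-\mu|_S$. The measures $\rho_S$ have the same inconsistency $\epsilon$, and they satisfy:

$(**)$ No $u\in L_F$ has $\rho_S(u|_S)$ of one strict sign on at least $2/3$ of the slices.

Indeed, such a $u$ would belong to $\mathcal U$, and a small change of $\mu(u)$ would lower $w$.

*Step 2: an upper bound on unmatched labels.* For a measure $\rho$, let $\rho^h=\{\rho>h\}$ if $h>0$, and $\rho^h=\{\rho<h\}$ if $h<0$. Then $\int|\rho^h\triangle\tilde\rho^h|\,dh=\|\rho-\tilde\rho\|_1$. At level $h$, give each slice the *list* $T_S=\rho_S^h$.

Two listed labels in crossing slices are *partners* if they agree on the intersection. A *cell* is the intersection of three slices, one from each direction. A *triangle* at a cell consists of three pairwise partners, one from each list, each being the only member of its list with its restriction to the cell. Members of a triangle are each other's only partners in those slices. Let $e_h$ count the members of the three lists that lie in no triangle at the cell.

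Group these members by their restriction to the cell. A group that is not a triangle is of one of two kinds:

- It contains two members of one list. Its size is then at most four times its contribution to the three lists' loss of cardinality under restriction to the cell.
- It has at most one member from each list, and one of them lacks a partner. It then contributes an element to some $T_S|_{S\cap S'}\triangle T_{S'}|_{S\cap S'}$.

By (3), the loss of cardinality has expected integral at most $3\eta w$. With $\rho'$ as in Lemma 2,

$$
\int\big|\rho^h|_{F'}\triangle(\rho|_{F'})^h\big|\,dh\le2\|\rho'\|_1 .
$$

Hence the three symmetric differences have total expected integral at most $3(\epsilon+4\eta w)$. Averaging over cells,

$$
\int\mathbb E\,e_h\,dh\le9\epsilon+48\eta w . \tag{5}
$$

*Step 3: a lower bound on unmatched labels.* We claim that $\mathbb E\,e_h\ge\mathbb E_S|T_S|/120$ at every level. Suppose not. Index the three directions by $i,j,l$, with the first having the largest mean list size.

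A *root* consists of indices $i_0,j_0$ and a label $a$ in the list of slice $i_0$. Let $b_j$ and $c_l$ be the partners of $a$ in slices $j$ and $l$, and let $a_i$ be the partner of $b_{j_0}$ in slice $i$. Each is defined only if it exists and is unique. Say that $(i,j,l)$ *succeeds* if $a_i,b_j,c_l$ are defined and are pairwise partners.

Suppose $a$ lies in a triangle at $(i_0,j_0,l)$ whose third member also lies in triangles at $(i_0,j,l)$, $(i,j_0,l)$ and $(i,j,l)$. By uniqueness of partners, these four triangles are

$$
(a,b_{j_0},c_l),\quad(a,b_j,c_l),\quad(a_i,b_{j_0},c_l),\quad(a_i,b_j,c_l),
$$

so $(i,j,l)$ succeeds. Triangles at one cell are disjoint. For fixed indices, the number of labels $a$ that fail is therefore at most the sum of $e_h$ over the four cells. By averaging, some root has failure probability below $1/30$.

Fix this root. Call a slice *good* if its conditional failure probability is at most $1/10$. At least $2/3$ of the slices in each direction are good. The labels of two crossing good slices both agree with at least $8/10$ of the labels in the third direction. By the distance property, they are partners.

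Let $J_2,J_3$ be the good indices in the second and third directions. The distance property embeds $U$ in $W^{J_2}$ and in $W^{J_3}$. Suppressing the other tensor factors, the good labels $b_j$ and $c_l$ define one and the same element of

$$
(W^{J_2}\otimes U)\cap(U\otimes W^{J_3})=U\otimes U .
$$

They are therefore restrictions of a single $u\in L_F$. Each good $a_i$ agrees with $u$ on its intersections with all slices in $J_2$, so it is also a restriction of $u$. Thus $u|_S\in T_S$ on all good slices, contradicting $(**)$.

Integrating the claim and using (5) gives $w/120\le9\epsilon+48\eta w$. For large $m$, this is $w\le C\epsilon$. ∎

**The consistency matrix.** A coefficient vector $\theta$ will consist of a measure $\theta_p$ for every grid point $p$ and a measure $\theta_Q$ for every two-dimensional face $Q$. Define

$$
H\theta=(\theta_Q|_p-\theta_p)_{p\in Q},\qquad[\theta]=\sum_p\|\theta_p\|_1 .
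$$

Each column of $H$ has at most $q^2$ nonzero entries, all equal to $\pm1$. For a measure $\mu$ on codewords, let $\iota(\mu)$ be the vector of its restrictions. Then $H\iota(\mu)=0$ and $[\iota(\mu)]\le q^m\|\mu\|_1$.

**Lemma 4.** *If $\|\theta\|_0\le s\le q^{3m}$, some measure $\mu$ on codewords satisfies*

$$
|\operatorname{supp}\mu|\le2^ms/q^{m-2},\qquad[\theta-\iota(\mu)]\le C^m\|H\theta\|_1 .
$$

*Proof.* Put $\mu_Q=\theta_Q$. Define $\mu_F$ on faces of increasing dimension by applying Lemma 3 to the measures already defined on their slices. All supports have size at most $2^ms\le2^t/3$.

Let $\sigma_j$ be the mean of $|\operatorname{supp}\mu_F|$, and let $\epsilon_j$ be the mean of $\mathbb E_{p\in F}\|\mu_F|_p-\theta_p\|_1$. Each mean is taken over the faces with a given set of $j$ free axes and then maximized over that set. Initially $\sigma_2\le s/q^{m-2}$ and $\epsilon_2\le\|H\theta\|_1/q^m$.

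By (4) and the triangle inequality through $\theta_p$, crossing slices of dimension $j$ have mean inconsistency at most $4\epsilon_j$. Lemma 3 gives $\sigma_{j+1}\le2\sigma_j$ and $\epsilon_{j+1}\le(1+4C)\epsilon_j$. Take $j=m$. ∎

*Proof of Theorem 4.* Let $m$ be the largest integer with $2^{(m+1)^2}\le K$. In this proof, $\lesssim$ hides factors $m^{O(m)}$ whose constants do not depend on $C_0$. By choosing $C_0$ large, we can make $\sqrt\Xi$ exceed any such factor. We take $K$ large enough that $\alpha\le m$.

*The matrix.* The map $u\mapsto(u|_p)_p$ on codewords is injective and $\mathbb F_2$-linear. Hence some $(km)^m$ bits of the point labels take all possible joint values. From these bits form

$$
D=\lfloor(km)^m/m^2\rfloor
$$

disjoint groups of $m^2$ bits each. Note that $K\lesssim D\le K/m$.

Let bit $i$ of group $j$ be the function $\beta_{ji}$ of the label at the point $p_{ji}$. Define

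$$
(V\theta)_j=\sum_{i=1}^{m^2}2^{-i}\sum_a(-1)^{\beta_{ji}(a)}\theta_{p_{ji}}(a).
$$

A point label has $b=(tm)^m\lesssim1$ bits, so $\|V\theta\|_1\le b[\theta]$. Set

$$
\bar A=\frac1{q+b}\begin{bmatrix}H\\V\end{bmatrix},\qquad P=\tau^2I,\qquad y(v)=\frac1{q+b}\begin{bmatrix}0\\v\end{bmatrix}\quad(v\in[-1,1]^D).
$$

The columns have norm at most one. The logarithm of their number is $\lesssim1$, and hence at most $\Xi$.

Put $\kappa=\min\{K,\tau^{-2}\}$. For every $v$, some codeword $u$ has $\|V\iota(\delta_u)-v\|_\infty\le2^{-m^2}$, where $\delta_u$ is the unit mass at $u$. The vector $\iota(\delta_u)$ has at most $2q^m\le K$ nonzero entries, all equal to one. Therefore

$$
\sigma_K(y(v))^2\le1+\tau^2K\le2K/\kappa .
$$

*The decoder produces few codewords.* If $\kappa\le c_\alpha\Xi$, Theorem 3 already gives the result. Otherwise put $s=\lfloor K\kappa/\Xi\rfloor$, so that $D\le s\le q^{3m}$. Suppose that a continuous $(s,\alpha)$-decoder exists, and write $\theta(v)=\Delta(y(v))$.

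Both $H\theta(v)$ and $V\theta(v)-v$ have Euclidean norm $\lesssim\sqrt{K/\kappa}$ and at most $q^2s$ nonzero entries. Hence

$$
\|H\theta(v)\|_1+\|V\theta(v)-v\|_1\lesssim K/\sqrt\Xi .
$$

By Lemma 4, there are an integer $1\le\ell\lesssim K/\Xi$, a number $0<\gamma\lesssim K/\sqrt\Xi$, and $\ell$-sparse measures $\mu_v$ with $[\theta(v)-\iota(\mu_v)]\le\gamma$ for all $v$.

*A continuous choice.* Take a finite partition of unity $(\varphi_i)$ on the cube, with points $v_i$ such that $[\theta(v)-\theta(v_i)]\le\gamma$ whenever $\varphi_i(v)>0$. For such $v$, inequality (4) gives

$$
\|\mu_{v_i}-\mu_v\|_1\le\xi:=6\gamma/q^m .
$$

Let $\hat\mu(v)$ be $\sum_i\varphi_i(v)\mu_{v_i}$, soft-thresholded at $\xi/\ell$. This is continuous in $v$. At most $\ell$ entries outside $\operatorname{supp}\mu_v$ survive, so $\hat\mu(v)$ is $2\ell$-sparse. Also $\|\hat\mu(v)-\mu_v\|_1\le2\xi$. For large $C_0$ we obtain

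$$
\ell\le D/8,\qquad\|V\iota(\hat\mu(v))-v\|_1\le13b\gamma+\|V\theta(v)-v\|_1<D/2 . \tag{6}
$$

*The contradiction.* We use the Borsuk–Ulam theorem, as is customary for nonlinear widths [8]. Evaluations of real polynomials of degree at most $4\ell$ at $D$ distinct points form a $(4\ell+1)$-dimensional subspace of $\mathbb R^D$. Its nonzero vectors have at most $4\ell$ zero entries. Multiply its unit sphere by a large constant and clip each coordinate to $[-1,1]$. By compactness, this gives an odd continuous map $v:S^{4\ell}\to[-1,1]^D$ with $\|v\|_1\ge D-4\ell\ge D/2$.

A Vandermonde matrix $Z$ with $4\ell$ rows is injective on $2\ell$-sparse measures. Borsuk–Ulam, applied to $Z\hat\mu(v(\cdot)):S^{4\ell}\to\mathbb R^{4\ell}$, gives a point with $\hat\mu(v)=\hat\mu(-v)$. Then (6) implies $\|2v\|_1<D$, a contradiction. ∎

For $\alpha\ge1500$, $\tau=K^{-a}$ with $a\ge0$, and $\Xi\le\log N\le K^{o(1)}$, Theorems 2 and 4 give

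$$
s_\alpha(K,N,\tau)=K^{1+\min\{1,\,2a\}+o(1)} .
$$

In particular, no bound of the form $K\min\{K,\tau^{-2}\}^{1-c}\operatorname{polylog}N$ holds for any $c>0$. The exponent of $\tau$ in Theorem 1 is therefore optimal.

## VI. Conclusion

We have quantified the conflict between sparsity and stability for arbitrary nominal matrices. At a fixed uncertainty level, stability costs a factor of order $\log(eN/K)$. At small uncertainty, it costs a factor of about $\min\{K,\tau^{-2}\}$. Randomly weighted CR-L1 nearly attains this law for $\tau\ge K^{-1/2}$.

Three questions remain open. The hard matrices in Theorem 4 have superpolynomially many columns, and we do not know whether polynomially many suffice. The factor $\Xi$ may be reducible to a logarithmic one. Finally, the decoder of Theorem 2 is only shown to be continuous, and we do not know whether its sparsity is compatible with a Lipschitz constant of order $1/\tau$.
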